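# Random chart Metropolis-Hastings for targets that are convex in unknown polynomial coordinates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dutta's random dive algorithm copes with thick tails and an unknown scale on the real line. In higher dimensions the mass may also lie along thin curved ridges, where both random walks and random dives become arbitrarily slow. We consider densities on $\mathbb R^k$ that become log-concave, or convex measures with tail index $\nu\in(0,1]$, after an unknown change of variables. The change of variables and its inverse are polynomial of degree at most $d$. We introduce a Metropolis-Hastings algorithm that moves in random polynomial charts, scaled by moment matrices of the level sets of the target. Given these matrices and the maximum of the density, the chain is geometrically ergodic with spectral gap at least $\nu^2n^{-C}$, where $n=\binom{k+d^2}{k}$ and $C$ is an absolute constant. The bound does not depend on the coefficients of the change of variables. If the mode and a suitable small ball around it are supplied, the matrices can be learned from evaluations of the density. For fixed $d$, this gives a sampler whose cost is polynomial in the dimension, in $1/\nu$, and in the logarithms of the accuracy and of a local conditioning parameter.

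**AMS classification number** *Primary*: 65C05, 65C40. *Secondary*: 60J22, 68W20.

## 1 Introduction

Let $\pi$ be a density on $\mathbb R^k$ that we can evaluate up to a constant. A Metropolis-Hastings (MH) algorithm explores it with a reversible Markov kernel $P$. The efficiency of the kernel is measured by its spectral gap
$$\operatorname{gap}(P)=\inf_f\frac{\frac12\iint (f(x)-f(y))^2\,P(x,dy)\,\pi(x)\,dx}{\operatorname{Var}_\pi f}.$$
A positive gap gives a central limit theorem for every square integrable function, and $2/\operatorname{gap}(P)$ bounds the loss of efficiency against independent sampling.

The random walk MH (RWMH) has no gap on thick-tailed targets (Jarner and Tweedie, 2003), and it must be told the scale of the target. Dutta (2010) addressed both defects on the real line with the random dive MH (RDMH), which multiplies the state by a random number. His aim was a sampler that makes long accepted moves without prior knowledge of the target. He asked for geometric ergodicity on thick-tailed targets in higher dimensions.

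In higher dimensions the shape is unknown as well as the scale. Linear distortion is well understood. It is removed by estimating a covariance matrix (Kannan, Lovász and Simonovits, 1997; Haario, Saksman and Tamminen, 2001) or by an affine invariant ensemble (Goodman and Weare, 2010; Tan and Chen, 2026). No linear map straightens a curved ridge such as that of the Rosenbrock density.

In this article we show that polynomial distortion can be removed too. Suppose that $\pi$ is log-concave, or a thick-tailed convex measure, in coordinates $z=F(x)$. Suppose also that $F$ and $F^{-1}$ are polynomial of bounded degree. The map $F$ is unknown and need not be triangular. We prove two results.

1. Given the maximum of $\pi$ and rough moment matrices of its level sets, the *random chart MH* (RCMH) has a spectral gap that is inverse polynomial in $k$, uniformly over the coefficients of $F$ (Theorem 2).
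2. Given the mode and a suitable small ball around it, these matrices can be learned and $\pi$ can be sampled in polynomial time (Theorem 3). For curved normal and $t$ targets, the coefficients of $F$ enter the cost only through their logarithm (Corollary 1).

The algorithm never finds $F$. The reason it does not need to is as follows. Standardize the monomials of degree at most $d$ over a level set. Distance between the resulting feature vectors dominates distance in the hidden coordinates, because $F$ is a linear function of the features. Markov's inequality for polynomials gives the converse up to a polynomial factor.

There are two limitations. Theorem 3 does not locate the mode. Also, our constants are chosen for the proofs and are far too conservative for practical use.

Several earlier works are close to ours. Abbasi-Yadkori et al. (2017) analyze hit-and-run on smooth volume-preserving images of convex bodies, with bounds that are polynomial in the distortion of the map. Sejdinovic et al. (2014) had the idea of following ridges by means of a covariance in feature space, and Parno and Marzouk (2018) fit a triangular transport map during the run. Neither gives a bound that is uniform in the distortion. For thick tails, Johnson and Geyer (2012), Brešar and Mijatović (2026) and Milinanni, Farghly and Yang (2026) use transformations of a prescribed form. Dey and Bhattacharya (2013) treat mixtures of additive and multiplicative moves for super-exponential targets. Chandrasekaran, Deshpande and Vempala (2009) sample convex measures in known coordinates. We know of no earlier guarantee for our class that is polynomial in the dimension and better than polynomial in the distortion.

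Section 2 describes the algorithm, and Section 3 shows why random walks and dives are not enough. Section 4 contains the theorems and their proofs. Examples are given in Section 5 and open questions in Section 6.

## 2 Random chart MH

Fix a degree $d\ge1$, and put $m=d^2$ and $n=\binom{k+m}{m}$. Thus $n$ is polynomial in $k$ for fixed $d$, and polynomial in $d$ for fixed $k$. Let $v(x)\in\mathbb R^M$ list the monomials of degree at most $d$, including the constant. Then $2,k,m,M\le n$. The letter $C$ denotes absolute constants, which may change from line to line. Volume is written $|S|$. Put
$$\sigma=\frac1{16n^2},\quad B=2^{14}n^8,\quad \rho=\frac1{4kB^2},\quad h=\frac{\rho}{8B\sqrt k},\quad \tau=\frac1{km^2}.$$

For a positive definite $M\times M$ matrix with Cholesky factorization $\Sigma=RR^\top$, let $w=R^{-1}v$. We say that $\Sigma$ *fits* a set $S$ if
$$\tfrac18|u|\le\sup_{x\in S}|u\cdot w(x)|\le16n|u|\qquad\text{for all }u\in\mathbb R^M.\tag{2.1}$$
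For the sets we consider, the mean of $vv^\top$ over $S$ fits $S$. So does a moderately large sample mean, with high probability. Lasserre and Pauwels (2019) use this standardization to describe the shape of a data set.

A $k\times M$ matrix $A$ defines a *chart* $\xi=Aw$. Its Jacobian and its quality at $x$ are
$$\Delta(x)=|\det D\xi(x)|,\qquad s_A(x)=\min_{u\ne0}\frac{|A\,Dw(x)u|}{|Dw(x)u|}.$$
When $s_A(x)>0$, let $\Psi_x$ be the local inverse of $\xi$ that sends $\xi(x)$ to $x$, defined by its Taylor series. Lemma 2 shows that, under our assumptions, the series converges wherever it is used.

---

**Algorithm 2.1.** Chart move on a set $S$ with a bounded weight $\omega\ge1$

*Input:* a state $x\in S$ and a matrix $\Sigma$.

1. Draw the rows of $A$ independently and uniformly from the unit sphere. If $s_A(x)<\sigma$, stay at $x$.
2. Shift the grid $h\mathbb Z^k$ by a uniform random vector. Let $Q_0\supset Q_1\supset\cdots$ be the dyadic cubes of this grid that contain $\xi(x)$, so that $Q_i$ has side $2^{-i}h$.
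3. For $i=0,1,\dots$, draw $\zeta$ uniformly from $Q_i$ and put $y=\Psi_x(\zeta)$. Stop at the first trial with $y\in S$. If there is none, stay at $x$.
4. If $s_A(y)\ge\sigma$, move to $y$ with probability
$$\min\Big\{\frac{\omega(y)\Delta(x)}{\omega(x)\Delta(y)},\,1\Big\}.$$
Otherwise stay at $x$.

---

Step 3 is the shrinkage procedure of Neal (2003), in the dyadic form of Skilling and MacKay (2003). Moving on a manifold by inverting a linear projection is as in Zappa, Holmes-Cerfon and Goodman (2018).

Let $x_0$ be a mode of $\pi$. For $j\in\mathbb Z$ define
$$t_j=\frac{(1+\tau)^j}{k},\qquad \ell_j=\frac{\pi(x_0)}{(1+t_j)^k},\qquad S_j=\{\pi\ge\ell_j\}.$$
When $\pi(x)>0$, let $\ell(x)$ be the largest of $\ell_0,\ell_1,\dots$ that does not exceed $\pi(x)$. The ratios $\pi(x_0)/\ell_0$ and $\ell_j/\ell_{j+1}$ are at most $e$, so $1\le\pi/\ell\le e$.

---

**Algorithm 2.2.** One step of random chart MH on $\mathbb R^k$

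*Input:* a state $x$ and matrices $\Sigma_0,\Sigma_1,\dots$

1. With probability $1/2$ stay at $x$. Otherwise continue.
2. Draw $\epsilon\sim U(0,1)$ and find $j$ with $\ell_{j+1}<\epsilon\,\ell(x)\le\ell_j$.
3. Apply Algorithm 2.1 with $S=S_j$, $\Sigma=\Sigma_j$ and $\omega=\pi/\ell$.

---

Step 2 is the vertical step of a slice sampler. In Dutta's language it is an inner dive applied to the height. Each trial in Algorithm 2.1 costs one evaluation of $\pi$, and no derivatives of $\pi$ are used.

## 3 Dissimilarity from RWMH and RDMH

RWMH always works in the chart $x$. RDMH always works in the chart $(\log|x_i|)_i$, together with the signs. A single parabola defeats both. Let
$$\pi_b(x)\propto\exp\{-\tfrac12x_1^2-\tfrac12(x_2-bx_1^2)^2\},\qquad b>0.$$

**Proposition 1.** *Every RWMH for $\pi_b$ has gap at most $1/b$, whatever its symmetric increment law. For RDMH with a fixed density of multipliers on $\mathbb R^2$, the gap tends to zero as $b\to\infty$.*

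*Proof.* Let $Z$ be standard normal. In stationarity an increment $u$ is accepted with probability at most
$$\int\sqrt{\pi_b(x)\pi_b(x+u)}\,dx=e^{-u_1^2/8}\,\mathrm E\,e^{-(u_2-2bu_1Z)^2/8}\le\frac{e^{-u_1^2/8}}{\sqrt{1+b^2u_1^2}}.$$
The test function $x_1$ therefore bounds the gap by $\sup_{t>0}te^{-t^2/8}/(2b)<1/b$.

Now put $z=(x_1,x_2-bx_1^2)$, which is standard normal. A dive to $(\epsilon_1x_1,\epsilon_2x_2)$ sends $z_2$ to $\epsilon_2z_2+b(\epsilon_2-\epsilon_1^2)z_1^2$. This diverges almost surely as $b\to\infty$, so the acceptance rate tends to zero. The test function $\operatorname{sign}x_1$ bounds the gap by twice that rate. ∎

In contrast, Theorem 2 bounds the gap of RCMH on $\pi_b$ below by a constant independent of $b$.

## 4 Convergence properties

We make the following assumption throughout.

**Assumption (A1).** The density $\pi$ is upper semicontinuous. There are $\nu\in(0,1]$ and a bijection $F$ of $\mathbb R^k$ such that $F$ and $T=F^{-1}$ are polynomial of degree at most $d$, and
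$$(\pi\circ T)^{-1/(k+\nu)}:\mathbb R^k\to(0,\infty]\quad\text{is convex.}$$

The Jacobian of $F$ is constant, since it and its reciprocal are polynomials. Hence (A1) says that $F(X)$, for $X\sim\pi$, follows a convex measure in the sense of Borell (1975). Log-concave laws qualify with $\nu=1$. So does the multivariate $t$ law with $\nu$ or more degrees of freedom.

Call $S$ a *curved body* if $K=F(S)$ is a convex body. When we study a single curved body, we compose $F$ with an affine map and use John's theorem to arrange that
$$\{|z|\le1\}\subset K\subset\{|z|\le k\}.\tag{4.1}$$
This does not affect the algorithm. For $x\in S$ and $z=F(x)$, let $\operatorname{dep}(z)$ be the distance from $z$ to $\partial K$. Let $\mu$ denote the uniform law, on $S$ or on $K$. Points of $(1-t)K$ have depth at least $t$, so
$$\mu(\operatorname{dep}<t)\le kt,\qquad \mathrm E_\mu\operatorname{dep}\ge\frac1{k+1}.\tag{4.2}$$

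Two curved bodies are *neighbours* if their images, in some order, satisfy $K\subset K'\subset z_0+(1+\tau)(K-z_0)$ for some $z_0\in K$. Their volumes then differ by a factor of at most $e$.

We start with three classical estimates for polynomials, with the constants that we need.

**Lemma 1.** *Let $K$ be a convex body and $f$ a real polynomial of degree at most $m$. Write $\|f\|_K=\sup_K|f|$.*

*(a) $\|f\|_K\le n(\mathrm E_\mu f^2)^{1/2}$.*

*(b) If $K$ contains the unit ball, then for $z\in K$, $\zeta\in\mathbb C^k$ and every multi-index $\alpha$,*
$$|\partial^\alpha f(z+\zeta)|\le(4m^2)^{|\alpha|}e^{4m^2\sqrt k|\zeta|}\|f\|_K.$$
*The same holds for vector-valued $f$.*

*(c) If $z_0\in K$ and $K'\subset z_0+(1+\tau)(K-z_0)$, then $\|f\|_{K'}\le8\|f\|_K$.*

*Proof.* (a) Fix an interior point $z$. A uniform point of $K$ can be written as $z+t(Y-z)$, where $Y\in\partial K$ and $t$ is independent of $Y$ with density $kt^{k-1}$ on $[0,1]$. The distance in $L^2[0,1]$ from $t^a$ to the span of $t^{a_1},\dots,t^{a_m}$ is
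$$(2a+1)^{-1/2}\prod_i\frac{|a-a_i|}{a+a_i+1}$$
(Borwein and Erdélyi, 1995, Section 4.2). Taking $a=(k-1)/2$ and $a_i=a+i$ shows that $\int_0^1q(t)^2kt^{k-1}dt\ge q(0)^2/n^2$ whenever $\deg q\le m$. Apply this to $q(t)=f(z+t(Y-z))$ and average over $Y$.

(b) Markov's inequality on $[0,1]$ states that $\sup|q'|\le2m^2\sup|q|$. Hence $|(a-z)\cdot\nabla f(z)|\le2m^2\|f\|_K$ for $a,z\in K$. Take $a$ to be a coordinate unit vector, then $a=0$, and subtract. This gives $\|\partial_if\|_K\le4m^2\|f\|_K$. The vector-valued version follows by pairing with real unit vectors. Iterate, and sum the Taylor series at $z$.

(c) For $z\in K$ expand $q(t)=f(z_0+t(z-z_0))$ at $t=1$. Markov's inequality gives $|q(1+\tau)|\le e^{2m^2\tau}\|f\|_K\le8\|f\|_K$. ∎

Every $a\cdot v\circ T$ has degree at most $m$. By part (a), $\mathrm E_\mu vv^\top$ therefore fits any curved body. The next lemma shows that a fitting matrix makes the charts regular in the hidden coordinates.

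**Lemma 2.** *Let $\Sigma$ fit a curved body $S$, normalized by (4.1). Let $A$ have unit rows, and put $\Xi=\xi\circ T$.*

*(a) $F=Lw$ for a matrix $L$ with $\|L\|\le8k$. The functions $\Xi$ and $s_A\circ T$ are $B$-Lipschitz on $K$.*

*(b) Let $x\in S$, $s_A(x)\ge\sigma$ and $z=F(x)$. On the complex ball of radius $\rho$ about $z$, the map $\Xi$ is injective and $|\det D\Xi|\le\frac43|\det D\Xi(z)|$. The inverse $\Psi_x$ is holomorphic on the complex ball of radius $4\sqrt kh$ about $\xi(x)$, and there*
$$|F(\Psi_x(\zeta))-z|\le2B|\zeta-\xi(x)|.$$

*(c) For each $x$, the random matrix $A$ satisfies $s_A(x)\ge2\sigma$ with probability at least $7/8$.*

*Proof.* (a) The components of $F$ have degree at most $d$, so $F=Lw$ for some $L$. For a unit vector $u$ we have $\sup_S|L^\top u\cdot w|\le k$. By (2.1), $|L^\top u|\le8k$.

Put $W=w\circ T$. Then $LW(z)=z$, so $|DW(z)u|\ge|u|/(8k)$. Also $|W|\le16n$ on $K$ by (2.1). At complex points within distance $1/B$ of $K$, Lemma 1(b) gives
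$$\|DW\|,\ \|D^2W\|\le16e\,n\,k(4m^2)^2\le700n^6.$$
Since $\|A\|\le\sqrt k$, both $\|D\Xi\|$ and $\|D^2\Xi\|$ are at most $B$ at these points. For a unit vector $u$, the map $z\mapsto DW(z)u/|DW(z)u|$ is Lipschitz on $K$ with constant $16k\cdot700n^6$. As $s_A\circ T=\min_u|A\,DWu|/|DWu|$, its Lipschitz constant is at most $11200\,k^{3/2}n^6\le B$.

(b) We have $\|D\Xi(z)^{-1}\|\le8k/\sigma\le B$. For $|z'-z|\le\rho$ it follows that
$$\|D\Xi(z)^{-1}D\Xi(z')-I\|\le B^2\rho=\frac1{4k}.$$
This gives the determinant bound. It also gives $|\Xi(z')-\Xi(z'')|\ge|z'-z''|/(2B)$ on the ball.

If $|\zeta-\Xi(z)|\le\rho/(2B)=4\sqrt kh$, then $z'\mapsto z'-D\Xi(z)^{-1}(\Xi(z')-\zeta)$ is a contraction of the ball into itself. Its fixed point is holomorphic in $\zeta$ and is real for real $\zeta$. Applying $T$ to it gives $\Psi_x(\zeta)$.

(c) Let the columns of $U$ be an orthonormal basis of the range of $Dw(x)$. Then $s_A(x)$ is the least singular value of $AU$. If it is below $t$, some row of $AU$ lies within $\sqrt k\,t$ of the span of the others. A coordinate of a uniform unit vector in $\mathbb R^M$ lies in $[-r,r]$ with probability at most $\sqrt M\,r$. Conditioning on the other rows and summing gives probability at most $k^{3/2}\sqrt M\,t\le n^2t$. Take $t=2\sigma$. ∎

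We shall use two consequences of part (b). First, the point $y$ of trial $i$ satisfies
$$|F(y)-F(x)|\le2^{-i}\rho/4.\tag{4.3}$$
Second, suppose that $x,x'\in S$ both have $s_A\ge\sigma$, that they have the same cube $Q_0$, and that $|F(x)-F(x')|\le\rho/4$. Then (4.3) and injectivity give
$$\Psi_x=\Psi_{x'}\quad\text{on }Q_0.\tag{4.4}$$

We also need an isoperimetric inequality (Lovász and Vempala, 2006, Theorem 2.1). If $a,z,z',a'$ lie in this order on a chord $[a,a']$ of $K$, put
$$d_K(z,z')=\frac{|z-z'|\,|a-a'|}{|a-z|\,|z'-a'|}.$$
Let $E_1,E_2,E_3$ be a measurable partition of $K$ and let $G\ge0$ be a function on $K$. Suppose that, for all $z\in E_1$ and $z'\in E_2$, we have $G\le\frac13\min\{1,d_K(z,z')\}$ on the chord through $z$ and $z'$. Then
$$\mu(E_3)\ge\mathrm E_\mu G\cdot\min\{\mu(E_1),\mu(E_2)\}.\tag{4.5}$$

**Theorem 1.** *Let $\Sigma$ fit a curved body $S$, and let $P_S$ be the kernel of Algorithm 2.1.*

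*(a) $P_S$ is reversible for $\omega(x)\,dx$ on $S$, and for $f\in L^2(\mu)$,*
$$\tfrac12\int_S\!\int(f(x)-f(y))^2P_S(x,dy)\,\omega(x)\,dx\ge n^{-C}|S|\operatorname{Var}_\mu f.$$

*(b) If $x\sim\mu$, trial $i$ is reached and fails with probability at most $2^{-i-4}$.*

*(c) Let $\omega=1$, and start the lazy chain $(I+P_S)/2$ at a point $x$ of depth $r>0$. Its law is at all times at most $\delta_x+(n^C/r)^k\mu$. For $0<\varepsilon<1$, it is within $\varepsilon$ of $\mu$ in total variation after $n^C\log(2k/(r\varepsilon))$ steps.*

*Proof.* *Reversibility.* Fix $A$ and the grid. Let $x$ satisfy $s_A(x)\ge\sigma$, and put $E=\{\zeta\in Q_0:\Psi_x(\zeta)\in S\}$. The final value of $\zeta$ in step 3 has density
$$r_x(\zeta)=\sum_{i\ge0}\frac{\mathbb I(\zeta\in E\cap Q_i)}{|Q_i|}\prod_{l<i}\Big(1-\frac{|E\cap Q_l|}{|Q_l|}\Big).$$
Suppose that $y\in\Psi_x(E)$ and $s_A(y)\ge\sigma$. By (4.4), the points $x$ and $y$ have the same inverse on $Q_0$ and the same set $E$. If they share $Q_i$, they also share all the earlier cubes. Hence $x\in\Psi_y(E)$ and $r_x(\xi(y))=r_y(\xi(x))$.

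The flow of accepted moves between such points has density
$$r_x(\xi(y))\min\{\omega(x)\Delta(y),\ \omega(y)\Delta(x)\}$$
with respect to $dx\,dy$. This is symmetric, which proves reversibility. It is also increasing in $\omega$, so we may take $\omega=1$ from now on.

*Coupling.* Let $z=F(x)$ have depth $r>0$, and let $i_*\ge0$ be the least index with $2^{-i_*}\le r/k$. Since $r\le k$, we have $2^{-i_*}\ge r/(2k)$. By (4.3), step 3 stops no later than trial $i_*$.

Put $\gamma=h/(16k^{3/2}B)$, and let $z'=F(x')$ satisfy $|z-z'|\le\gamma r$. In particular $|z-z'|\le\rho/4$. Run the algorithm from $x$ and from $x'$ with the same random numbers.

With probability at least $7/8$ we have $s_A(x)\ge2\sigma$. Since $B\rho/4\le\sigma$, the point $x'$ and all trial points from $x$ that lie in $S$ then have $s_A\ge\sigma$. Given $A$, the grid of level $i_*$ separates $\xi(x)$ from $\xi(x')$ with probability at most
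$$\frac{\sqrt k\,B\gamma r}{2^{-i_*}h}\le\frac18.$$
Outside these two exceptional events, (4.4) shows that both runs propose the same $y$. By Lemma 2(b) and the constancy of $\det DF$, both accept it with probability at least $3/4$. The two runs thus agree with probability at least $9/16$, and so
$$\|P_S(x,\cdot)-P_S(x',\cdot)\|_{TV}<\tfrac12\quad\text{whenever }|z-z'|\le\gamma\operatorname{dep}(z).\tag{4.6}$$

*Conductance.* Regard the chain as living on $K$, and let $E\subset K$ be measurable. Let $E_1$ and $E_2$ be the interior points of $K$, in $E$ and in $K\setminus E$ respectively, from which the chain crosses to the other set with probability below $1/4$. Let $E_3$ be the rest of $K$.

For $z\in E_1$ and $z'\in E_2$, (4.6) gives $|z-z'|>\gamma\max\{\operatorname{dep}(z),\operatorname{dep}(z')\}$. Depth is concave and vanishes at the ends $a,a'$ of the chord. For $u\in[z,a']$ we therefore have
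$$d_K(z,z')\ge\frac{\gamma\operatorname{dep}(z)}{|a-z|}\ge\frac{\gamma\operatorname{dep}(u)}{|a-u|}\ge\frac{\gamma\operatorname{dep}(u)}{2k}.$$
The same bound holds for $u\in[a,z']$ by symmetry. So (4.5) applies with $G=\gamma\operatorname{dep}/(6k)$. Together with (4.2), it gives
$$\min\{\mu(E),\mu(K\setminus E)\}\le\min\{\mu(E_1),\mu(E_2)\}+\mu(E_3)\le n^C\mu(E_3).$$
By reversibility, the stationary flow out of $E$ is at least $\mu(E_3)/8$. The conductance is thus at least $n^{-C}$. The gap is at least half the square of the conductance (Lawler and Sokal, 1988), which proves (a).

*Parts (b) and (c).* By (4.3), trial $i$ can fail only if the depth is below $2^{-i}\rho/4$. Now (b) follows from (4.2).

From $x$, the lazy chain moves with probability at least $\frac12\cdot\frac78\cdot\frac34>\frac14$. We have $r_x\le2(2^{-i_*}h)^{-k}$, $|\det D\Xi|\le B^k$ and $|K|\le(2k)^k$. So the first new state has density at most $(n^C/r)^k$ with respect to $\mu$, and later steps preserve this bound. The lazy kernel has nonnegative spectrum. After $2t$ steps, the distance from $\mu$ is therefore at most
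$$(3/4)^t+(n^C/r)^k(1-n^{-C})^t,$$
which proves (c). ∎

We next turn to the level sets. Under (A1), the function
$$\phi=\big(\pi(x_0)/\pi\circ T\big)^{1/k}-1$$
is convex and vanishes at $z_0=F(x_0)$. We have $F(S_j)=\{\phi\le t_j\}$. A mode exists because the upper level sets of $\pi\circ T$ at positive heights below the supremum are closed and convex, with finite positive volume, and hence compact. Convexity of $\phi$ shows that $S_j$ and $S_{j+1}$ are neighbours.

For $j\ge0$ put
$$c_j=\ell_j-\ell_{j+1},\qquad q_j=k\tau\,\frac{t_j}{1+t_j}\,\ell_j|S_j|.$$
Then $\ell=\sum_{j\ge0}c_j\mathbb I_{S_j}$. Also $c_j=\ell_j\{1-(1+u)^{-k}\}$ with $u=\tau t_j/(1+t_j)\le1/k$. It follows that
$$q_j/2\le c_j|S_j|\le q_j,\qquad q_j\le e\,q_{j+1},\qquad\sum_jq_j\le2.\tag{4.7}$$

**Lemma 3.** *Let $j_0\le n^C$ be the first index with $t_{j_0}\ge4k^2$. Then*
$$q_i\le3q_je^{-\nu\tau(i-j)/4}\qquad(i\ge j\ge j_0).\tag{4.8}$$
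*Moreover, with $\beta=n^C/\nu$,*
$$\min\Big\{\sum_{i\le j}q_i,\ \sum_{i\ge j}q_i\Big\}\le\beta q_j\qquad(j\ge0).\tag{4.9}$$

*Proof.* By (A1), $\psi=(1+\phi)^{k/(k+\nu)}$ is convex, and $\psi(z_0)=1$. Put $\psi_j=(1+t_j)^{k/(k+\nu)}$. Since $k/(k+\nu)\ge1/2$, we have $\psi_j\ge2k$ for $j\ge j_0$. Contracting towards $z_0$ gives
$$\frac{|S_i|}{|S_j|}\le\Big(\frac{\psi_i-1}{\psi_j-1}\Big)^k\le2\Big(\frac{\psi_i}{\psi_j}\Big)^k.$$
Now $\ell_i/\ell_j=(\psi_i/\psi_j)^{-k-\nu}$ and $t_j/(1+t_j)\ge4/5$. Hence
$$\frac{q_i}{q_j}\le\frac52\Big(\frac{1+t_i}{1+t_j}\Big)^{-\nu/2}\le3(1+\tau)^{-\nu(i-j)/2},$$
which implies (4.8). Summing over $i$ gives (4.9) for $j\ge j_0$.

By the Brunn-Minkowski inequality, $V(t)=|\{\phi\le t\}|^{1/k}$ is concave. Up to a constant factor, $q_j^{1/(k+1)}$ is the value at $t_j$ of
$$\frac{t^{1/(k+1)}V(t)^{k/(k+1)}}{1+t}.$$
The numerator is concave and the denominator is affine, so $(q_j)$ is unimodal. Let $j<j_0$. If $q_i\le q_j$ for all $i\le j$, the first sum in (4.9) is at most $j_0q_j$. Otherwise $q_i\le q_j$ for all $i\ge j$, and (4.8) bounds the second sum by $(j_0+C/(\nu\tau))q_j$. ∎

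We can now prove the first main result. Comparing a slice sampler with the dynamics inside its slices follows Łatuszyński and Rudolf (2014).

**Theorem 2.** *Assume (A1), and let $\Sigma_j$ fit $S_j$ for every $j\ge0$. Then the RCMH kernel $P$ is reversible for $\pi$, has nonnegative spectrum, and satisfies*
$$\operatorname{gap}(P)\ge\nu^2n^{-C}.$$
*It is geometrically ergodic from $\pi$-almost every point. In stationarity it uses fewer than two evaluations of $\pi$ per step on average.*

*Proof.* Step 2 chooses $j$ with probability $c_j\mathbb I_{S_j}(x)/\ell(x)$. In stationarity, $(x,j)$ therefore has density $c_j\omega(x)\mathbb I_{S_j}(x)$. Reversibility follows from Theorem 1(a), and the spectrum is nonnegative by laziness. Given $j$, the density of $x$ is at most $e$ times the uniform density on $S_j$. By Theorem 1(b), the mean number of trials is at most $1+e/8$.

Let $f\in L^2(\pi)$ have mean $a_j$ and variance $b_j$ under the uniform law on $S_j$. By Theorem 1(a) and (4.7),
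$$\tfrac12\iint(f(x)-f(y))^2P(x,dy)\,\pi(x)\,dx\ge n^{-C}\sum_jq_jb_j.\tag{4.10}$$
Let $j_*$ be a median of the weights $(q_j)$, and put $g_j=a_j-a_{j_*}$. Since $\pi\le e\ell$,
$$\operatorname{Var}_\pi f\le e\sum_jq_j(b_j+g_j^2)<\infty.\tag{4.11}$$

Write $g_i^2$ as a telescoping sum starting from $j_*$. In $\sum_iq_ig_i^2$, the term $|g_{j+1}^2-g_j^2|$ then receives the total weight of the side that does not contain $j_*$. By (4.9) this weight is at most $\beta q_j$. Hence
$$\sum_jq_jg_j^2\le\beta\sum_jq_j|a_{j+1}-a_j|\,|g_{j+1}+g_j|.$$
The Cauchy-Schwarz inequality and $q_j\le eq_{j+1}$ give
$$\sum_jq_jg_j^2\le8\beta^2\sum_jq_j(a_{j+1}-a_j)^2.$$
Since $S_j\subset S_{j+1}$ and $|S_{j+1}|\le e|S_j|$, Jensen's inequality gives $(a_{j+1}-a_j)^2\le eb_{j+1}$. Thus the right side of (4.11) is at most $C\beta^2\sum_jq_jb_j$. Comparison with (4.10) proves the bound on the gap.

An interior point of the support is interior to $S_j$ for all large $j$. From such a point, $P$ has a nonzero part that is absolutely continuous with respect to $\pi$. The gap then implies $\pi$-irreducibility, and laziness gives aperiodicity. For such chains, geometric convergence in $L^2$ implies geometric ergodicity from $\pi$-almost every point (Roberts and Rosenthal, 1997, Theorem 2.1). ∎

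It remains to find the matrices. We learn them along a sequence of bodies, as Kannan, Lovász and Simonovits (1997) do for covariance matrices. Their sequence is obtained by intersecting with growing balls, but here that would destroy convexity in the hidden coordinates. We instead descend through the level sets inside one small ball, discard the ball once it is inactive, and then ascend.

**Assumption (A2).** We are given a mode $x_0$, a closed ball $\mathcal B$ of positive radius centred at $x_0$, and $\eta\in(0,1/2)$. The set $F(\mathcal B)$ is convex, and
$$\{\pi\ge(1-\eta)\pi(x_0)\}\subset\mathcal B\subset\{\pi\ge\eta\,\pi(x_0)\}.$$

If the mode is unique and interior to the support, every small enough ball satisfies (A2) for some $\eta$. Indeed, $|T(z)-x_0|^2$ is convex near $z_0$, and the compact level sets shrink to $x_0$.

We work with exact real arithmetic, including square roots and comparisons, and with independent uniform and normal random numbers.

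**Theorem 3.** *Assume (A1) and (A2), and let $\delta\in(0,1/2)$. There is an algorithm that takes $d,\nu,x_0,\mathcal B,\eta,\delta$ and an oracle for a constant multiple of $\pi$, and returns a point whose law is within $\delta$ of $\pi$ in total variation. It uses at most*
$$\Big(\frac n\nu\log\frac1{\eta\delta}\Big)^C$$
*evaluations and arithmetic operations.*

*Proof.* Put $\mathcal N=n\nu^{-1}\log(1/(\eta\delta))$. Translate and scale so that $\mathcal B$ is the unit ball.

*Step I: the bodies.* We have $\pi(S_J^c)\le e\sum_{j>J}q_j$. By (4.7) and (4.8), we can choose $J\le\mathcal N^C$, depending only on the inputs, such that
$$(1+\tau)^{-J}\le\eta,\qquad\pi(S_J^c)\le\delta/4.$$
The first inequality and (A2) give $S_{-J}\subset\mathcal B\subset S_J$. Consider the sequence
$$\mathcal B=\mathcal B\cap S_J,\ \ \mathcal B\cap S_{J-1},\ \dots,\ \mathcal B\cap S_{-J}=S_{-J},\ \ S_{-J+1},\ \dots,\ S_J.\tag{4.12}$$
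The set $F(\mathcal B)$ is convex and contains $z_0$. So all these sets are curved bodies, and consecutive ones are neighbours. Membership in any of them costs one evaluation of $\pi$.

*Step II: learning the matrices.* Put $\delta'=\delta/(64J)$ and $N=\lceil8n^2\log(n/\delta')\rceil$. We begin with $N$ independent uniform points of $\mathcal B$.

Suppose that $Y_1,\dots,Y_N$ are independent and uniform on a body $S$ of (4.12), and let $S'$ be the next body. Put
$$\Sigma=\frac1N\sum_iv(Y_i)v(Y_i)^\top,\qquad\bar\Sigma=\mathrm E\Sigma.$$
By Lemma 1(a), $|\bar\Sigma^{-1/2}v|^2\le n^2$ on $S$. We apply the matrix Chernoff bound, as Cohen, Davenport and Leviatan (2013) do for least squares. It concerns $N$ independent positive semidefinite $M\times M$ matrices with mean $I$ and norm at most $n^2$. Their average has an eigenvalue below $1/2$ with probability at most $Me^{-N/(8n^2)}$ (Tropp, 2012, Theorem 1.1). So, except with probability $\delta'$,
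$$\sqrt{a^\top\Sigma a}\le\sup_S|a\cdot v|\le2n\sqrt{a^\top\Sigma a}\qquad\text{for all }a.$$
By Lemma 1(c), $\Sigma$ then fits $S'$.

Some $Y_i$ lies in $S'$, except with probability at most $(1-1/e)^N\le\delta'$. The first such point is uniform on $S\cap S'$. By (4.2), its depth in $S'$ is at least $\delta'/(ek)$, except with probability $\delta'$.

From this point run $N+1$ independent lazy chains of Algorithm 2.1 on $S'$, with matrix $\Sigma$ and $\omega=1$, each for $\mathcal N^C$ steps. Condition on the past, and suppose that the three good events have occurred. By Theorem 1(c), the endpoints are jointly within $\delta'$ of independent uniform points of $S'$. Use $N$ of them at the next stage and keep the last as a spare.

There are $4J$ stages. By successive coupling, all the samples agree with an array of independent uniform points, and all the good events occur, except with probability $16J\delta'=\delta/4$. We obtain matrices fitting $S_0,\dots,S_J$. The spare point of $S_0$ in the array is independent of these matrices.

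*Step III: the final run.* Let $\pi_J$ be $\pi$ conditioned on $S_J$. It satisfies (A1), has level sets $S_{\min(j,J)}$, and is within $\delta/4$ of $\pi$. Since
$$\pi(S_J)\le\pi(x_0)|S_J|\le e^{J+1}\ell_0|S_0|,$$
the uniform density on $S_0$ is at most $e^{J+1}\pi_J$. Start Algorithm 2.2 for $\pi_J$ at the spare point of $S_0$. By Theorem 2, it is within $\delta/4$ of $\pi_J$ after $\mathcal N^C$ steps.

*Step IV: finite arithmetic.* Write $\Gamma$ for bounds of the form $\exp(\mathcal N^C)$. On the good events, every state either is a starting point of depth at least $\delta'/(ek)$ or comes from a law with density at most $\Gamma$ relative to the stationary law. By (4.3) and Theorem 1(b), we may cut off all loops after $I=\mathcal N^C$ trials, at a cost of $\delta/8$ in total variation.

The test $s_A\ge\sigma$ asks whether an explicit matrix is positive semidefinite. The cube $Q_0$ is obtained by placing a cube uniformly around $\xi(x)$. Only the evaluation of $\Psi_x$ remains.

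Replace $\Psi_x$ by its Taylor polynomial $\tilde\Psi_x$ of degree $\Lambda$. To compute $\tilde\Psi_x(\zeta)$, solve
$$\xi\Big(x+\sum_{i\ge1}y_it^i\Big)=\xi(x)+t(\zeta-\xi(x))$$
up to order $t^\Lambda$ and put $t=1$. Each $y_i$ solves a linear system with matrix $D\xi(x)$, whose right side involves only the earlier coefficients. The cost is polynomial in $n$ and $\Lambda$.

We now bound the error. By Lemma 1(c), the suprema of a polynomial of degree at most $d$ over any two sets in (4.12) differ by a factor of at most $8^{4J}$. Hence $|x|\le\Gamma$ on the current body, and $|w|\le\Gamma$ on $\mathcal B$. By Lemma 1(b) and Lemma 2(b), the coefficients of $w$ are at most $\Gamma$, and $|\Psi_x|\le\Gamma$ on its complex ball of radius $4\sqrt kh$.

On the ball of half that radius, Cauchy's estimates give
$$|\tilde\Psi_x-\Psi_x|\le\Gamma2^{-\Lambda},\qquad\text{and hence}\qquad|w\circ\tilde\Psi_x-w\circ\Psi_x|\le\Gamma2^{-\Lambda}.$$
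Put $\Theta=\xi\circ\tilde\Psi_x$. By Cauchy's estimates again, $\Theta$ is within $\Gamma2^{-\Lambda}$ of the identity in $C^1(Q_0)$. Since $F=Lw$, the set $F(\tilde\Psi_x(Q_0))$ lies in the ball of injectivity of Lemma 2(b) once $\Lambda\ge\mathcal N^C$. Therefore $\tilde\Psi_x=\Psi_x\circ\Theta$ on $Q_0$.

The map $\Theta$ is then injective on $Q_0$, and its Jacobian is within $\Gamma2^{-\Lambda}$ of one. Every cube that we use has side at least $2^{-I}h\ge1/\Gamma$. So if $\zeta$ is uniform on such a cube, the laws of $\Theta(\zeta)$ and $\zeta$ differ by at most $\Gamma2^{-\Lambda}$ in total variation. The exact and truncated trial points can thus be coupled to be equal, except with this probability.

There are at most $\mathcal N^C$ trials in all. Taking $\Lambda=\mathcal N^C$, with a larger constant, makes the total coupling error at most $\delta/8$. If any operation is undefined, which can happen only on the exceptional events, return $x_0$. The errors add up to at most $\delta$. ∎

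**Remark.** The mode need not be exact. Suppose that (A2) holds for a point $x_0$ with $\pi(x_0)\ge(1-\delta)\sup\pi$. Apply Theorem 3 to the normalization of $\min\{\pi,\pi(x_0)\}$, which satisfies (A1) and is within $\delta$ of $\pi$.

## 5 Application

### 5.1 Curved normal and thick-tailed targets

Let $F$ and $T=F^{-1}$ be polynomial of degree at most $d$. Suppose that $F(0)=0$ and that all coefficients of both maps are at most $\kappa\ge2$ in absolute value. Consider
$$\pi(x)\propto e^{-|F(x)|^2/2}\qquad\text{or}\qquad\pi(x)\propto(1+|F(x)|^2)^{-(k+\nu)/2},\tag{5.1}$$
where $0<\nu\le1$, and $\nu=1$ in the first case. The second target has no moment of order $d\nu$, so no RWMH is geometrically ergodic for it. Theorem 2 applies to both, with a bound free of $\kappa$.

**Corollary 1.** *Given only $d,\nu,\kappa$ and an evaluation oracle, either target in (5.1) can be sampled to accuracy $\delta\in(0,1/2)$ with $(n\nu^{-1}\log(\kappa/\delta))^C$ operations.*

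*Proof.* On the unit ball, the first two derivatives of $F$ and $T$ have norm at most $H=n^3\kappa$. For $|z|\le H^{-4}/8$, the least singular value of $DT(z)$ is at least $1/(2H)$. There the Hessian of $|T|^2/2$ is bounded below by $1/(4H^2)-H^2|z|>0$.

Let $\mathcal B$ have centre $0$ and radius $r=H^{-5}/8$. Then $F(\mathcal B)=\{|T|\le r\}$ lies in $\{|z|\le H^{-4}/8\}$, so it is convex. Also $\pi\ge\pi(0)/2$ on $\mathcal B$. Outside $\mathcal B$ we have $|F|>r/H$, and hence
$$\frac{\pi}{\pi(0)}<\Big(1+\frac{r^2}{H^2}\Big)^{-1/2}\le1-\frac{r^2}{4H^2}.$$
Thus (A2) holds with $\eta=H^{-12}/256$, and Theorem 3 applies. ∎

For $\pi_b$, the whole cost, learning included, is polynomial in $\log b$ as $b\to\infty$. By Proposition 1, the best tuned RWMH has relaxation time at least $b$.

### 5.2 Other members of the class

Assumption (A1) holds with $d$ independent of the dimension in the following cases. It continues to hold after any unknown invertible affine change of variables.

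1. The twisted normal targets of Haario, Saksman and Tamminen (2001).
2. The hybrid Rosenbrock targets of Pagani, Wiegand and Nadarajah (2022), with any number of blocks of bounded length.
3. Images of log-concave or $t$ laws under $q$ additive coupling layers $(x',x'')\mapsto(x',x''+p(x'))$ with $p$ quadratic. Arbitrary invertible affine maps may be placed between the layers. Here $d=2^q$.

The theorems do not require $F$ to be a composition of such layers. They cover, for example, Nagata's automorphism of $\mathbb R^3$, which is not a composition of affine and triangular maps (Shestakov and Umirbaev, 2004).

## 6 Further works

The main open question is whether (A2) can be replaced by an arbitrary interior starting point. The difficulty is that the level sets of $\pi$ are the only large sets known to be convex in the hidden coordinates. A positive answer would also give a sampler for curved bodies specified only by a membership oracle.

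Our proof uses the constancy of the Jacobian of $F$. It therefore does not cover unknown changes of scale that vary with position, such as those that produce funnels. It would be useful to extend the theory to such maps, and to find the right step size and the true exponent of $n$. The only target-specific tuning that the chart move needs is a moment matrix, so a version with empirically chosen step sizes seems worth testing.
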